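\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}{\mathbb D}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\x}{{\bf x}}
\newcommand{\z}{{\bf z}}
\newcommand{\w}{{\bf w}}
\newcommand{\g}{{\bf g}}
\newcommand{\h}{{\bf h}}
\newcommand{\ba}{{\pmb\alpha}}
\newcommand{\bg}{{\pmb\gamma}}
\newcommand{\bd}{{\pmb\delta}}
\newcommand{\bs}{{\pmb\sigma}}
\newcommand{\E}{{\mathcal E}_{\bf h}}
\newcommand{\F}{{\mathcal F}_{\bf h}}
\newcommand{\N}{{\mathcal N}_g}
\newcommand{\OL}{{\rm OL}}
\DeclareMathOperator{\re}{Re}
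\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Carleman-Fourier linearization and operator Lipschitz fields]{Carleman-Fourier linearization and operator Lipschitz vector fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Carleman-Fourier linearization of a real system $\dot x=g(x)$ with periodic $g$ comes from writing $g$ as a power series in $e^{ix}$ and $e^{-ix}$. There are infinitely many such series, and their finite sections differ. This paper determines how accurate the best choice is, as measured by an error constant that covers all blocks, truncation orders and initial states. For a scalar Lipschitz field, this constant can be kept at or below $e^{\mu t}$ for all $t\ge0$ if and only if $g$ is operator Lipschitz with seminorm at most $\mu$. For some $C^1$ fields it is infinite for every choice and every $t>0$. If $g'$ has an absolutely convergent Fourier series and a constant prefactor is allowed, the infimum of the exponents is the largest trace norm of the divided difference of $g$ over the invariant measures. It can be positive when the Lyapunov exponent is zero. The operator Lipschitz condition is sufficient in every dimension, and we find the optimal exponent and an explicit optimal linearization for the Kuramoto model with any number of oscillators.
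\end{abstract}

\maketitle

\section{Introduction}

Carleman linearization replaces a nonlinear dynamical system by an infinite linear system for the monomials of its state. It is useful to the extent that finite sections of the linear system stay accurate \cite{Amini, Forets, KS}. For real systems with periodic or quasi-periodic vector fields, Motee and Sun \cite{MS} introduced a Fourier version. They adjoin $-x$ to the state $x$, so that only nonnegative frequencies occur and the state matrix is block-upper triangular. For analytic fields they prove that the first block of the finite sections converges exponentially on a bounded time interval.

Their construction contains a choice. To see it, consider the scalar system
\begin{equation}\label{scalar.eq}
\dot x=g(x)=\sum_{n\in\Z}g_ne^{inx}\ \ {\rm with}\ \ x(0)=x_0,
\end{equation}
where $g$ is real-valued. The variables $z_1=e^{ix}$ and $z_2=e^{-ix}$ satisfy
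\begin{equation}\label{scalarlift.eq}
\dot z_1=z_1h_1(z_1,z_2),\qquad \dot z_2=z_2h_2(z_1,z_2),
\end{equation}
with $h_1=-h_2=ig_0+i\sum_{n\ge1}(g_nz_1^n+g_{-n}z_2^n)$. The Carleman-Fourier linearization is the linear system for the monomials in $z_1,z_2$. Since $z_1z_2=1$ along every trajectory, we may add any multiples of $1-z_1z_2$ to $h_1$ and $h_2$. This keeps the basis, the initial data and the triangular structure, but it changes the finite sections. We call each such pair $\h=(h_1,h_2)$ a {\em lift} of $g$, and we ask: {\em how accurate is the best lift, and which property of $g$ decides this?}

We measure accuracy by an error constant $\E(t)$, defined in \eqref{E.def}, with $\E(0)=1$. If it is finite, then every block of the finite sections converges at time $t$ from every initial state. Up to a factor of two, it is the smallest $C$ such that the error in the $k$-th block is at most $Ck/(N+1)$ for all $k$, $N$ and $x_0$, when the section of order $N$ is started from linearly tapered initial data.

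The answer comes from the perturbation theory of operators. A function on the circle is {\em operator Lipschitz} if $\|g(U)-g(V)\|\le\mu\|U-V\|$ for some $\mu$ and all unitary $U,V$. The least such $\mu$ is written $\|g\|_\OL$; see \cite{AP}. We prove the following.
\begin{itemize}
\item[(i)] A scalar Lipschitz field has a lift with $\E(t)\le e^{\mu t}$ for all $t\ge0$ {\bf if and only if} $\|g\|_\OL\le\mu$ (Theorem \ref{main.thm}). Thus every $C^{1,\alpha}$ field, $\alpha>0$, has a lift whose finite sections converge at all times. For some $C^1$ fields, $\E(t)=\infty$ for every lift and every $t>0$ (Corollary \ref{rough.cor}).
\item[(ii)] If $\sum|n||g_n|<\infty$, the infimum of the exponents in bounds $\E(t)\le Ce^{\mu t}$ is the maximum, over invariant probability measures $\nu$, of the trace norm on $L^2(\nu)$ of the divided difference of $g$ (Theorem \ref{long.thm}).
\item[(iii)] The sufficiency in (i) holds in every dimension (Theorem \ref{multi.thm}). For oscillator networks with one Lipschitz coupling function and nonnegative weights, we again get a necessary and sufficient condition with the exact exponent (Theorem \ref{network.thm}).
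\end{itemize}

The convergence theorems for Carleman-Fourier linearization in \cite{CMS, Katz, MS} use one fixed lift and assume analyticity. They hold on a bounded time interval, or for all times under a dissipativity condition that real fields do not meet. The recent bounds in \cite{BC} for polynomial systems also need a bounded horizon or contractivity. Divergence at later times has been treated by changing charts \cite{NJ} and by analytic continuation \cite{Zhu}. The idea of modifying a lifted system by terms that vanish on the original phase space is not new: Cai and Pogudin \cite{CP} use it to make quadratizations preserve the stability of equilibria. We know of no earlier lower bound of the kind in (i) and (ii), valid for all lifts, and of no earlier link between Carleman linearization and operator Lipschitz functions. Our convergence rate in $N$ is algebraic, so on the short interval of \cite{MS} the exponential estimate there for the first block remains stronger.

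Our tools come from function theory on the polydisc. We use Agler's decomposition \cite{Agler} and the boundary analysis of Agler, McCarthy and Young \cite{AMY1}. The construction of lifts is a boundary interpolation problem of the type studied in \cite{BB}, and the passage from matrix inequalities to positive kernels follows the pattern of \cite{AMY2}.

\section{Lifts and their finite sections}\label{lift.section}

Throughout, $\g=[g_1,\ldots,g_d]^{\mathsf T}:\R^d\to\R^d$ is Lipschitz and $2\pi$-periodic in each variable. We write $\x(t)=\phi_t(\x_0)$ for the solution of
\begin{equation}\label{system.eq}
\dot\x=\g(\x)\ \ {\rm with}\ \ \x(0)=\x_0.
\end{equation}
When $d=1$ we write $g$ for the field and keep $g_n$ for its Fourier coefficients. Set
$$\w(\x)=[e^{ix_1},\ldots,e^{ix_d},e^{-ix_1},\ldots,e^{-ix_d}]^{\mathsf T}\ \ {\rm and}\ \ \tilde\g=[\g^{\mathsf T},-\g^{\mathsf T}]^{\mathsf T},$$
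and let $\D$ be the open unit disc. A {\em lift} of $\g$ is a holomorphic map
$\h(\z)=\sum_{\bd\in\Z_+^{2d}}\h_\bd\z^\bd$ from $\D^{2d}$ to $\C^{2d}$ such that
$$\lim_{\rho\uparrow1}\h(\rho\w(\x))=i\tilde\g(\x)\ \ {\rm for\ all}\ \x\in\R^d.$$
Equivalently, $-i\h$ is an extended vector field with nonnegative frequencies that agrees with $\tilde\g$ on the states $(\x,-\x)$. The {\em canonical lift} of \cite{MS} replaces each $e^{i\ba^{\mathsf T}\x}$ in the Fourier series of $i\tilde\g$ by $\z^{(\ba_+,\ba_-)}$, where $\ba_\pm$ are the positive and negative parts of $\ba$.

The monomials of the lifted system
\begin{equation}\label{lifted.eq}
\dot z_j=z_jh_j(\z),\quad 1\le j\le2d,
\end{equation}
satisfy a block-upper triangular linear system, whose $k$-th block consists of the multi-indices $\bg\in\Z_+^{2d}$ with $|\bg|=k$. Its finite section of order $N$ is
\begin{equation}\label{section.eq}
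\dot y_{\bg,N}=\sum_{|\bd|\le N-|\bg|}(\bg^{\mathsf T}\h_\bd)\,y_{\bg+\bd,N},\quad y_{\bg,N}(0)=\w(\x_0)^\bg,\quad 1\le|\bg|\le N.
\end{equation}
Put $y_{\bg,N}=0$ for $0\le N<|\bg|$. The {\em error constant} of the lift is
\begin{equation}\label{E.def}
\E(t)=\sup_{\x_0\in\R^d}\ \sup_{\bg\ne{\bf 0}}\ \frac1{|\bg|}\sum_{N=0}^\infty\big|y_{\bg,N}(t)-\w(\x(t))^\bg\big|^2 .
\end{equation}
At $t=0$ only the orders $N<|\bg|$ contribute, so $\E(0)=1$.

This constant also governs the error of a single section. Let $\hat y_{\bg,N}$ solve the differential equation in \eqref{section.eq} with the tapered initial data $\big(1-\frac{|\bg|}{N+1}\big)\w(\x_0)^\bg$, and put $\hat y_{\bg,N}=0$ for $N<|\bg|$. Let $\F(t)\in[0,\infty]$ be the least constant such that
\begin{equation}\label{F.def}
\big|\hat y_{\bg,N}(t)-\w(\x(t))^\bg\big|\le\F(t)\frac{|\bg|}{N+1}\ \ {\rm for\ all}\ \x_0,\ \bg\ne{\bf 0}\ {\rm and}\ N\ge0.
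\end{equation}
The tapered section then predicts each observable $\sum f_\ba e^{i\ba^{\mathsf T}\x}$ at time $t$ with error at most $\F(t)(N+1)^{-1}\sum|\ba||f_\ba|$.

\begin{proposition}\label{EF.prop}
For every lift and every $t\ge0$, we have $\E(t)\le\F(t)\le2\E(t)$.
\end{proposition}

All proofs are given in Section \ref{proof.section}.

\section{Optimal linearization of scalar systems}\label{scalar.section}

We define the operator Lipschitz seminorm through commutators, a form that also works in several variables. Let $f:\R^d\to\C$ be continuous and periodic. For points $\x_1,\ldots,\x_n\in\R^d$ put
\begin{equation}\label{U.def}
U_j=\diag\big(w_j(\x_a)\big)_{a=1}^n\ \ {\rm and}\ \ f(U)=\diag\big(f(\x_a)\big)_{a=1}^n.
\end{equation}
Then $\|f\|_\OL$ is the least $\mu\in[0,\infty]$ such that
\begin{equation}\label{OL.def}
\|[f(U),X]\|\le\mu\max_{1\le j\le d}\|[U_j,X]\|
\end{equation}
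for all such points and all $n\times n$ matrices $X$. Here $[A,X]=AX-XA$ and $\|\cdot\|$ is the operator norm. By diagonalization, \eqref{OL.def} then holds for all commuting unitary matrices. The seminorm is lower semicontinuous under pointwise convergence, and the Leibniz rule gives
\begin{equation}\label{Wiener.eq}
\Big\|\sum f_\ba e^{i\ba^{\mathsf T}\x}\Big\|_\OL\le\sum|\ba||f_\ba|.
\end{equation}
For $d=1$ it is the seminorm described in the introduction \cite[\S3.1]{AP}, and it is at least $\sup|f'|$.

\begin{theorem}\label{main.thm}
Let $g:\R\to\R$ be Lipschitz and $2\pi$-periodic, and let $0\le\mu<\infty$. The following are equivalent.
\begin{itemize}
\item[(a)] Some lift satisfies $\E(t)\le e^{\mu t}$ for all $t\ge0$.
\item[(b)] Some lift satisfies $\liminf_{t\downarrow0}(\E(t)-1)/t\le\mu$.
\item[(c)] $\|g\|_\OL\le\mu$.
\end{itemize}
Moreover, for every lift and every $t\ge0$,
\begin{equation}\label{lower.eq}
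\E(t)\ge1+\big\|x\mapsto e^{i(\phi_t(x)-x)}\big\|_\OL .
\end{equation}
\end{theorem}

Functions of class $C^{1,\alpha}$ with $\alpha>0$ are operator Lipschitz \cite[\S1.6]{AP}, so (a) holds for them with a finite $\mu$. Slightly below this regularity, \eqref{lower.eq} can rule out every finite bound.

\begin{corollary}\label{rough.cor}
For $g(x)=|\sin x|$, every lift has $\E(t)=\F(t)=\infty$ for all $t>0$. The same holds for some continuously differentiable periodic $g$.
\end{corollary}

The exponent in Theorem \ref{main.thm} is forced by small times. To isolate the long-time behavior, define
$$\chi(g)=\inf\Big\{\mu\ge0:\ \sup_{t\ge0}e^{-\mu t}\E(t)<\infty\ {\rm for\ some\ lift}\ \h\Big\}.$$
For $g\in C^1$, the divided difference
\begin{equation}\label{Lambda.def}
\Lambda(x,y)=\frac{-i(g(x)-g(y))}{1-e^{i(x-y)}},\qquad\Lambda(x,x)=g'(x),
\end{equation}
is a continuous Hermitian kernel on the circle $\R/2\pi\Z$. For a probability measure $\nu$ on the circle, let $\N(\nu)$ be the trace norm of the integral operator on $L^2(\nu)$ with kernel $\Lambda$.

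\begin{theorem}\label{long.thm}
Let $g$ be real-valued with $\sum_{n\in\Z}|n||g_n|<\infty$. Then
\begin{equation}\label{variational.eq}
\chi(g)=\max\big\{\N(\nu):\ \nu\ \text{is an invariant probability measure of \eqref{scalar.eq}}\big\}.
\end{equation}
If $g$ has a zero, this equals $\max\{|g'(x)|:g(x)=0\}$. Otherwise it equals $\N(\nu_g)$, where $\nu_g$ is the probability measure proportional to $dx/|g(x)|$.
\end{theorem}

\begin{remark}
If $g$ is as in Theorem \ref{long.thm}, is nonconstant and has no zero, then $\chi(g)>0$. Yet $\phi_t'(x)=g(\phi_t(x))/g(x)$ is bounded, so nearby trajectories do not separate. The exponential loss in this case is caused by the form \eqref{scalarlift.eq} of the linearization, and no choice of lift removes it.
\end{remark}

\begin{remark}
The canonical lift has $\E(t)=\infty$ unless $\phi_t$ is a translation. Indeed, it conserves $z_1z_2$, so the two functions $\psi$ of Lemma \ref{extension.lem} would have product one and hence be constant. This is compatible with \cite{MS}, which estimates the first block for short times. That block can also diverge later. For $g(x)=\sin x$ and $x_0=\pi/2$, Lemma \ref{Taylor.lem} identifies its first entry with a partial sum at $\lambda=1$ of the Maclaurin series of
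$$\lambda\,\frac{i-\tanh(\lambda t/2)}{1-i\tanh(\lambda t/2)}.$$
The pole at $\lambda=-i\pi/(2t)$ causes divergence for $t>\pi/2$.
\end{remark}

\section{Systems with several variables and multiple fundamental frequencies}\label{multi.section}

The construction behind Theorem \ref{main.thm} works in any dimension with no loss in the constant. The converse applies along diagonal lines.

\begin{theorem}\label{multi.thm}
Let $\g:\R^d\to\R^d$ be Lipschitz and periodic, and let $0\le\mu<\infty$.
\begin{itemize}
\item[(i)] If $\|g_p\|_\OL\le\mu$ for $1\le p\le d$, then some lift satisfies $\E(t)\le e^{\mu t}$ for all $t\ge0$.
\item[(ii)] If some lift satisfies $\liminf_{t\downarrow0}(\E(t)-1)/t\le\mu$, then
$$\|s\mapsto g_p(\x+s\bs)\|_\OL\le\mu\ \ {\rm for\ all}\ 1\le p\le d,\ \x\in\R^d\ {\rm and}\ \bs\in\{-1,1\}^d.$$
\end{itemize}
\end{theorem}

Part (i) covers quasi-periodic fields $g_p(\x)=G_p(\tau_1\x,\ldots,\tau_L\x)$, where $\tau_l>0$ and $G_p$ is a real periodic function on $\R^{dL}$ with Fourier coefficients $G_{p;\ba}$. The vector $(\tau_1\x,\ldots,\tau_L\x)$ solves a periodic system with components $\tau_lG_p$, and the monomials of that system are the basis used in \cite{MS}. By \eqref{Wiener.eq}, we get $\E(t)\le e^{\mu t}$ for all $t\ge0$ whenever
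$$\mu=\max_l\tau_l\cdot\max_p\sum_{\ba}|\ba||G_{p;\ba}|$$
is finite. This is weaker than the exponential decay of the coefficients assumed in \cite{MS}.

\section{Applications: Kuramoto model}\label{Kuramoto.section}

Consider a network of $d\ge2$ phase oscillators,
\begin{equation}\label{network.eq}
\dot\theta_p=\omega_p+\sum_{q\ne p}\kappa_{pq}\Gamma(\theta_q-\theta_p),\quad 1\le p\le d,
\end{equation}
with real frequencies $\omega_p$, weights $\kappa_{pq}\ge0$ that are not all zero, and a real, Lipschitz, $2\pi$-periodic coupling function $\Gamma$. Here the two parts of Theorem \ref{multi.thm} meet.

\begin{theorem}\label{network.thm}
Let $0\le\mu<\infty$. The system \eqref{network.eq} has a lift with $\E(t)\le e^{\mu t}$ for all $t\ge0$ if and only if
$$\mu\ge\|s\mapsto\Gamma(2s)\|_\OL\ \max_p\sum_{q\ne p}\kappa_{pq}.$$
For the Kuramoto model, where $\Gamma=\sin$ and $\kappa_{pq}=K/d>0$, the least such $\mu$ is $2K(d-1)/d$. It is attained by the lift
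\begin{equation}\label{Kuramotolift.eq}
\begin{split}
h_p(\z)&=i\omega_p+\frac Kd\sum_{q\ne p}H(z_qz_{p+d},\,z_pz_{q+d}),\\
h_{p+d}(\z)&=-i\omega_p+\frac Kd\sum_{q\ne p}H(z_pz_{q+d},\,z_qz_{p+d}),
\end{split}
\end{equation}
where $H(a,b)=-(1-a)(1+b)/(1+ab)$.
\end{theorem}

The canonical lift is \eqref{Kuramotolift.eq} with $(a-b)/2$ in place of $H(a,b)$. With $H$, the finite sections converge at all times. By Proposition \ref{EF.prop}, the first block of the tapered section approximates each $e^{\pm i\theta_p(t)}$ with error at most
$$\frac{2e^{2Kt}}{N+1}\quad{\rm for\ all}\ t\ge0\ {\rm and}\ N\ge1.$$
This bound does not depend on the number of oscillators, their frequencies or their initial phases.

For two oscillators the model reduces, as in \cite{MS}, to $\dot\theta=g(\theta)=\omega+\sin2\theta$. Here $\|g\|_\OL=2$ for every $\omega$. When $\omega=0$ we have $\phi_t'(0)=e^{2t}$, so Theorem \ref{main.thm} gives $\min_\h\E(t)=e^{2t}$ at every time. In general the long-time exponent depends on $\omega$, and it vanishes exactly at the threshold of synchronization.

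\begin{corollary}\label{Adler.cor}
For $g(\theta)=\omega+\sin2\theta$,
$$\chi(g)=\begin{cases}2\sqrt{1-\omega^2}&{\rm if}\ |\omega|\le1,\\[3pt]
2\sqrt{1-\big(|\omega|-\sqrt{\omega^2-1}\,\big)^2}&{\rm if}\ |\omega|>1.\end{cases}$$
\end{corollary}

\section{Proofs}\label{proof.section}

We first express $\E(t)$ through boundary derivatives of the lifted flow. We then construct lifts for which these derivatives are small, and finally bound them from below for all lifts. Inner products are linear in the first argument. We use the following two theorems.

\smallskip
\noindent{\em Julia-Carath\'eodory theorem} (see \cite[Chapter VI]{Sarason}). If $F:\D\to\D$ is holomorphic, $F(\rho)\to1$ and $1-|F(\rho)|=O(1-\rho)$ as $\rho\uparrow1$, then $(1-F(\rho))/(1-\rho)$ has a finite positive limit, denoted by $F'(1)$.

\smallskip
\noindent{\em Agler's theorem} (\cite{Agler}; see also \cite{AMY1}). If $\psi$ is holomorphic on $\D^2$ and $|\psi|\le1$, then there are holomorphic maps $V_1,V_2$ from $\D^2$ to separable Hilbert spaces such that
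\begin{equation}\label{Agler.eq}
1-\psi(\z)\overline{\psi(\z')}=\sum_{j=1}^2(1-z_j\overline{z_j'})\langle V_j(\z),V_j(\z')\rangle\ \ {\rm for}\ \z,\z'\in\D^2.
\end{equation}

\subsection{The error constant as a boundary derivative}
The origin is an equilibrium of \eqref{lifted.eq}. Hence, for each $t$, the flow $\Phi_t$ of \eqref{lifted.eq} is defined and holomorphic near the origin. The first lemma is a form of the classical relation between Carleman sections and Taylor polynomials of the flow; cf. \cite{KS}.

\begin{lemma}\label{Taylor.lem}
Write $\Phi_t(\lambda\w(\x_0))^\bg=\sum_kb_{\bg,k}(t)\lambda^k$ for small $\lambda$. Then
$$y_{\bg,N}=\sum_{k\le N}b_{\bg,k}\ \ {\rm and}\ \ \hat y_{\bg,N}=\frac1{N+1}\sum_{n=0}^Ny_{\bg,n}.$$
\end{lemma}

\begin{proof}
We have $b_{\bg,k}=0$ for $k<|\bg|$, and \eqref{lifted.eq} gives $\dot b_{\bg,k}=\sum_\bd(\bg^{\mathsf T}\h_\bd)b_{\bg+\bd,k}$. So for each $k\le N$ the vector $(b_{\bg,k})_\bg$ solves the differential equation in \eqref{section.eq}. Its initial value is $\w(\x_0)^\bg$ for $|\bg|=k$ and zero otherwise. Sum over $k$ with the weights $1$ and $1-k/(N+1)$, respectively.
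\end{proof}

For $F$ holomorphic near $0$ with $F(0)=0$, define $\varepsilon_N(F)$ by
\begin{equation}\label{eps.def}
\frac{1-F(\lambda)}{1-\lambda}=\sum_{N\ge0}\varepsilon_N(F)\lambda^N.
\end{equation}
For fixed $t$ and $\x_0$, let ${\bf F}=(F_1,\ldots,F_{2d})$ be given by
\begin{equation}\label{Fj.def}
F_j(\lambda)=\overline{w_j(\x(t))}\ \Phi_{t,j}(\lambda\w(\x_0)).
\end{equation}
Lemma \ref{Taylor.lem} says that
\begin{equation}\label{error.eq}
\w(\x(t))^\bg-y_{\bg,N}(t)=\w(\x(t))^\bg\,\varepsilon_N({\bf F}^\bg).
\end{equation}
For $M<\infty$, let $\mathcal S(M)$ be the set of holomorphic $F:\D\to\D$ with $F(0)=0$ and $\limsup_{\rho\uparrow1}|1-F(\rho)|/(1-\rho)\le M$. For such $F$, the Julia-Carath\'eodory theorem and the Schwarz lemma give $1\le F'(1)\le M$. A product of functions from $\mathcal S(M)$ and $\mathcal S(M')$ lies in $\mathcal S(M+M')$.

The first inequality in the next lemma is known from the Hilbert space treatment of angular derivatives \cite[Chapter VI]{Sarason}.

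\begin{lemma}\label{disc.lem}
{\rm(a)} If $F\in\mathcal S(M)$, then $\sum_N|\varepsilon_N(F)|^2\le M$ and $|\sum_{n\le N}\varepsilon_n(F)|\le2M$ for all $N$.

{\rm(b)} Let $F$ be holomorphic near $0$ with $F(0)=0$. Suppose that $\sum_N|\varepsilon_N(F^k)|^2\le kM$ for all $k\ge1$, or that $\sup_N|\sum_{n\le N}\varepsilon_n(F^k)|\le kM$ for all $k\ge1$. Then $F$ extends to an element of $\mathcal S(M)$.
\end{lemma}

\begin{proof}
(a) On the unit circle put $u=\re(1-F)$, so that $|1-F|^2\le2u$. With normalized arc length $d\ell$, the Poisson formula gives
$$\Big\|\frac{1-F(\lambda)}{1-\rho\lambda}\Big\|_{H^2}^2\le\int\frac{2u(\zeta)}{|1-\rho\zeta|^2}\,d\ell=\frac{2\re(1-F(\rho))}{1-\rho^2}.$$
Let $\rho\uparrow1$. Fatou's lemma yields $\sum|\varepsilon_N|^2\le M$ and $\int2u|1-\zeta|^{-2}d\ell\le M$. The Maclaurin coefficients of $1-F$ are $1=\int u\,d\ell$ and $2\int\bar\zeta^ku\,d\ell$ for $k\ge1$. Hence
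$$\varepsilon_N=\int\frac{1+\bar\zeta}{1-\bar\zeta}\,u\,d\ell-2\int\frac{\bar\zeta^{N+1}}{1-\bar\zeta}\,u\,d\ell.$$
The first integral vanishes, by $\varepsilon_N\to0$ and the Riemann-Lebesgue lemma. Summing gives $\sum_{n\le N}\varepsilon_n=\int(1-\bar\zeta^{N+1})\,2u|1-\zeta|^{-2}d\ell$, which has modulus at most $2M$.

(b) By \eqref{eps.def}, $F$ extends holomorphically to $\D$. In the two cases, respectively,
\begin{equation}\label{power.eq}
|1-F(\lambda)^k|^2\le kM\frac{|1-\lambda|^2}{1-|\lambda|^2}\qquad{\rm and}\qquad|1-F(\lambda)^k|\le kM\frac{|1-\lambda|^2}{1-|\lambda|}.
\end{equation}
Letting $k\to\infty$ gives $|F|\le1$, so $F(\D)\subset\D$. In the second case, $k=1$ completes the proof.

In the first case, $k=1$ gives $F(\rho)\to1$. For $\rho$ near $1$, the choice $k=\lfloor1/(4M(1-\rho))\rfloor$ gives $|F(\rho)|^k\ge1/2$, so $1-|F(\rho)|=O(1-\rho)$. Thus $A=F'(1)$ exists. The step functions $f_k(y)=\varepsilon_{\lfloor ky\rfloor}(F^k)$ satisfy $\|f_k\|^2_{L^2(0,\infty)}\le M$, and for $s>0$,
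$$\int_0^\infty f_k(y)e^{-sy}dy=\frac{1-F(e^{-s/k})^k}{s}\longrightarrow\frac{1-e^{-As}}s.$$
The exponentials span a dense subspace of $L^2(0,\infty)$. Therefore $f_k$ converges weakly to the indicator function of $[0,A]$, and $A\le M$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{EF.prop}]
Suppose that $\E(t)\le M$ or $\F(t)\le M$. Apply \eqref{error.eq} and Lemma \ref{disc.lem}(b) to the multi-indices with a single nonzero entry. It follows that $F_j\in\mathcal S(M)$ for all $j$ and $\x_0$. This property in turn gives ${\bf F}^\bg\in\mathcal S(|\bg|M)$, so $\E(t)\le M$ and $\F(t)\le2M$ by Lemma \ref{disc.lem}(a).
\end{proof}

The proof also shows that
\begin{equation}\label{criterion.eq}
\E(t)\le M\ \Longleftrightarrow\ F_j\in\mathcal S(M)\ {\rm for\ all}\ j\ {\rm and}\ \x_0.
\end{equation}

\subsection{Construction of lifts}
For $\z\in\D^{2d}$ and $\x\in\R^d$ set
$$R_j(\z,\x)=\frac{|w_j(\x)-z_j|^2}{1-|z_j|^2}\ \ {\rm and}\ \ R(\z,\x)=\max_{1\le j\le2d}R_j(\z,\x).$$

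\begin{lemma}\label{interpolation.lem}
Let $f:\R^d\to\R$ and $m:\R^d\to[0,\infty)$ be continuous and periodic. In the notation \eqref{U.def}, suppose that
\begin{equation}\label{weighted.eq}
|\langle[f(U),X]r,r\rangle|\le\max_{1\le j\le d}\|[U_j,X]\|\ \sum_{a=1}^nm(\x_a)r_a^2
\end{equation}
for all finite sets of distinct points of the torus, all matrices $X$ and all $r\in(0,\infty)^n$. Then there is a holomorphic function $h$ on $\D^{2d}$ such that
\begin{equation}\label{Julia.eq}
|h(\z)-if(\x)+m(\x)R(\z,\x)|\le m(\x)R(\z,\x)\ \ {\rm for\ all}\ \z\ {\rm and}\ \x.
\end{equation}
\end{lemma}

\begin{proof}
Fix distinct points $\x_1,\ldots,\x_n$. Put $p_a=-if(\x_a)$ and $m_a=m(\x_a)$.

{\em Step 1: positive matrices.} Consider the convex cone of Hermitian matrices
$$\mathcal K=\Big\{\sum_{j=1}^{2d}\big(P_j-U_jP_jU_j^*+\diag P_j\big):\ P_j\succeq0\Big\},$$
where $\diag P$ is the diagonal part of $P$. The cone is closed, because the displayed matrix has trace $\sum\tr P_j$. We claim that it contains $\Delta=[p_a+\bar p_b+m_a\delta_{ab}]$. By separation, it suffices to prove $\tr(Y\Delta)\ge0$ for each Hermitian $Y$ such that $\tr(YC)\ge0$ for all $C\in\mathcal K$.

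Such a $Y$, with $D=\diag Y$, satisfies $Y-U_j^*YU_j+D\succeq0$ for $1\le j\le2d$. Since $U_{j+d}=U_j^*$, conjugating the inequality with index $j+d$ gives
$$-D\preceq Y-U_j^*YU_j\preceq D,\quad1\le j\le d.$$
In particular $D\succeq0$. For $\epsilon>0$, the matrix $X=(D+\epsilon I)^{-1/2}Y(D+\epsilon I)^{-1/2}$ has $\|[U_j,X]\|\le1$. Taking $r_a=(Y_{aa}+\epsilon)^{1/2}$ in \eqref{weighted.eq}, we obtain
$$\Big|\sum_{a,b}Y_{ba}(p_a+\bar p_b)\Big|\le\sum_am_a(Y_{aa}+\epsilon).$$
Letting $\epsilon\downarrow0$ proves the claim. Now write the matrices $P_j$ that represent $\Delta$ as Gram matrices. This gives vectors $v_a=(v_{a,j})_j$ in $\mathcal H=\bigoplus_{j=1}^{2d}\C^n$ with
\begin{equation}\label{Gram.eq}
p_a+\bar p_b=\sum_j\big(1-w_j(\x_a)\overline{w_j(\x_b)}\big)\langle v_{a,j},v_{b,j}\rangle\ \ {\rm and}\ \ \|v_a\|^2=m_a.
\end{equation}

{\em Step 2: interpolation.} Let $Z(\z)$ multiply the $j$-th summand of $\mathcal H$ by $z_j$. By \eqref{Gram.eq}, the two families
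$$\Big(\frac{1+p_a}{\sqrt2},\,Z(\w(\x_a))v_a\Big)\ \ {\rm and}\ \ \Big(\frac{1-p_a}{\sqrt2},\,v_a\Big)$$
have the same Gram matrix. So a unitary operator $W$ on $\C\oplus\mathcal H$ maps the first family to the second. For $\z\in\D^{2d}$ we have $\|Z(\z)\|<1$. Hence the equation $W(1,Z(\z)\xi)=(S,\xi)$ has a unique solution $(S(\z),\xi(\z))$, and it is holomorphic in $\z$.

If $S(\z)=-1$, then comparing norms gives $\xi(\z)=0$. Taking inner products with the two families then gives $1+p_a=-(1-p_a)$, which is impossible. So $p=(1-S)/(1+S)$ and $v=\sqrt2\,\xi/(1+S)$ are holomorphic, and $W$ maps $((1+p)/\sqrt2,Zv)$ to $((1-p)/\sqrt2,v)$. As $W$ preserves inner products,
\begin{equation}\label{model.eq}
\begin{split}
2\re p(\z)&=\sum_j(1-|z_j|^2)\|v_j(\z)\|^2,\\
p(\z)+\bar p_a&=\sum_j\big(1-z_j\overline{w_j(\x_a)}\big)\langle v_j(\z),v_{a,j}\rangle.
\end{split}
\end{equation}
The Cauchy-Schwarz inequality gives $|p(\z)+\bar p_a|^2\le2m_aR(\z,\x_a)\re p(\z)$. This is \eqref{Julia.eq} for $h=-p$ and $\x=\x_a$.

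{\em Step 3: passage to the limit.} Apply Step 2 to the first $n$ terms of a dense sequence in the torus. By \eqref{Julia.eq} at $\x_1$, the resulting functions are locally uniformly bounded. A limit of a subsequence satisfies \eqref{Julia.eq} on the dense sequence, and by continuity for all $\x$.
\end{proof}

\begin{lemma}\label{flow.lem}
Let $m\ge0$ be continuous and periodic. Suppose that, for $1\le j\le2d$, the holomorphic function $h_j$ satisfies \eqref{Julia.eq} with $f=\tilde g_j$. Then $\h$ is a lift of $\g$, and
$$\E(t)\le\sup_{\x_0}\ \exp\int_0^tm(\x(s))\,ds\ \ {\rm for\ all}\ t\ge0.$$
\end{lemma}

\begin{proof}
Since $R(\rho\w(\x),\x)=(1-\rho)/(1+\rho)\to0$, the map $\h$ is a lift. Since $\re h_j\le0$, each $|z_j|$ is nonincreasing along \eqref{lifted.eq}. So $\Phi_t$ is a holomorphic self-map of $\D^{2d}$ for all $t\ge0$.

Let $\z(t)=\Phi_t(\rho\w(\x_0))$, and evaluate $R_j$, $R$ and $m$ along $\z(t)$ and $\x(t)$. Put
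$$\zeta=z_j\overline{w_j(\x)},\quad q=\frac{1+\zeta}{1-\zeta}\ \ {\rm and}\ \ \eta=h_j(\z)-i\tilde g_j(\x).$$
Then $\re q=1/R_j$, $\dot\zeta=\zeta\eta$ and $\dot q=(q^2-1)\eta/2$. From $|\eta+mR|\le mR$ we get
$$-\re\dot q\le\frac{mR}2\big(\re(q^2-1)+|q^2-1|\big)\le\frac{mR}2\big(\re(q^2)+|q|^2\big)=mR\,(\re q)^2.$$
Thus $\dot R_j\le mR$ for every $j$. Gronwall's inequality gives $R\le M(1-\rho)/(1+\rho)$ at time $t$, where $M=\exp\int_0^tm(\x(s))ds$. Finally, $1-|z_j|^2\le2|w_j-z_j|$ implies $|1-F_j(\rho)|=|w_j-z_j|\le2R_j$. Hence $F_j\in\mathcal S(M)$, and \eqref{criterion.eq} applies.
\end{proof}

\subsection{Consequences of a finite error constant}
For real $s$ we write $\w(s)=(e^{is},e^{-is})$, also when $d>1$.

\begin{lemma}\label{extension.lem}
Suppose that $\E(t)<\infty$. Fix $1\le j\le2d$, $\x\in\R^d$ and $\bs\in\{-1,1\}^d$, and put
$$c(s)=w_j(\phi_t(\x+s\bs))/w_j(\x+s\bs).$$
There is a holomorphic function $\psi$ on $\D^2$ with $|\psi|\le1$ such that, for each $s\in\R$,
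\begin{equation}\label{radial.eq}
\psi(\rho\w(s))=c(s)\big(1-a(s)(1-\rho)+o(1-\rho)\big)\ \ {\rm as}\ \rho\uparrow1,
\end{equation}
where $0\le a(s)\le\E(t)-1$. If $d=1$, $\x=0$ and $\bs=1$, then $\Phi_{t,j}(\z)=z_j\psi(\z)$ near the origin.
\end{lemma}

\begin{proof}
Near the origin, $\Phi_{t,j}=z_j\Psi$ with $\Psi=\exp\int_0^th_j\circ\Phi_\tau\,d\tau$. Let $\iota:\C^2\to\C^{2d}$ be the linear map with $\iota(\w(s))=\w(\x+s\bs)$ for all $s$, and put $\psi=\Psi\circ\iota$. Then $\psi(\lambda\w(s))=c(s)F_j(\lambda)/\lambda$, where $F_j$ is given by \eqref{Fj.def} with $\x_0=\x+s\bs$. By \eqref{criterion.eq} and the Schwarz lemma, the right side is holomorphic and bounded by $1$ on $\D$.

Every point of the torus $|z_1|=|z_2|=1$ is a unimodular multiple of some $\w(s)$. So each homogeneous part of $\psi$ is bounded by $1$ on this torus, and their sum converges on $\D^2$. The sum is bounded by $1$ on each torus $|z_1|=|z_2|=\rho<1$, hence on $\D^2$. Lastly, \eqref{radial.eq} holds with $a(s)=F_j'(1)-1$.
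\end{proof}

The next lemma uses the method of \cite{AMY1}. We say that $\z\to\w(x)$ {\em nontangentially} if, in addition, $\|\z-\w(x)\|_\infty=O(1-\|\z\|_\infty)$.

\begin{lemma}\label{boundary.lem}
Let $\psi$ be holomorphic on $\D^2$ with $|\psi|\le1$. Suppose that \eqref{radial.eq} holds for all $s$, where $c$ is continuous, $|c|=1$ and $0\le a(s)<\infty$.

{\rm(a)} There is a Borel map $v=(v_1,v_2)$ from the circle to a separable Hilbert space with $\|v(x)\|^2=a(x)$ and
\begin{equation}\label{boundary.eq}
1-c(x)\overline{c(y)}=(1-e^{i(x-y)})\big(\langle v_1(x),v_1(y)\rangle-e^{-i(x-y)}\langle v_2(x),v_2(y)\rangle\big).
\end{equation}
Moreover, $\|c\|_\OL\le\sup a$.

{\rm(b)} Let $c=e^{i\beta}$ with $\beta$ real and differentiable. For all but countably many $x$, we have $|\beta'(x)|\le a(x)$ and
$$1-\overline{c(x)}\psi(\z)=\frac{a(x)+\beta'(x)}2(1-z_1e^{-ix})+\frac{a(x)-\beta'(x)}2(1-z_2e^{ix})+o(\|\z-\w(x)\|_\infty)$$
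as $\z\to\w(x)$ nontangentially.
\end{lemma}

\begin{proof}
(a) Take $V=(V_1,V_2)$ from \eqref{Agler.eq}. Call $v'=(v_1',v_2')$ a {\em boundary vector} at $x$ if
\begin{equation}\label{bv.eq}
1-\overline{c(x)}\psi(\z)=\sum_{j=1}^2\big(1-z_j\overline{w_j(x)}\big)\langle V_j(\z),v_j'\rangle\ \ {\rm for\ all}\ \z\in\D^2.
\end{equation}
By \eqref{Agler.eq} and \eqref{radial.eq}, $\|V(\rho\w(x))\|^2\to a(x)$. Let $v(x)$ be a weak cluster point of $V(\rho\w(x))$ as $\rho\uparrow1$. It is a boundary vector at $x$ by \eqref{Agler.eq}. For any boundary vector $v'$ at $x$, \eqref{bv.eq} gives $\langle V(\rho\w(x)),v'\rangle\to a(x)$. Hence
\begin{equation}\label{sum.eq}
\langle v_1(x),v_1'\rangle+\langle v_2(x),v_2'\rangle=a(x).
\end{equation}
Taking $v'=v(x)$ shows that $\|v(x)\|^2=a(x)$ and that $V(\rho\w(x))\to v(x)$ in norm. In particular $v$ is Borel. Setting $\z=\rho\w(y)$ in \eqref{bv.eq} and letting $\rho\uparrow1$ gives
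\begin{equation}\label{two.eq}
1-c(y)\overline{c(x)}=(1-e^{i(y-x)})\big(\langle v_1(y),v_1'\rangle-e^{-i(y-x)}\langle v_2(y),v_2'\rangle\big).
\end{equation}
This proves \eqref{boundary.eq}.

The last factor in \eqref{boundary.eq} is $\langle v^-(x),v^+(y)\rangle$, where $v^\pm(x)=(v_1(x),\pm e^{-ix}v_2(x))$. With $U=\diag(e^{ix_k})$, it follows that $X-c(U)Xc(U)^*$ is the entrywise product of $[\langle v^-(x_k),v^+(x_l)\rangle]$ and $X-UXU^*$. By the elementary bound for Schur products, its norm is at most $\sup\|v^-\|\,\sup\|v^+\|\,\|X-UXU^*\|$. Since $U$ and $c(U)$ are unitary, this gives $\|c\|_\OL\le\sup a$.

(b) The graph of $v$ lies in a separable metric space, so it has at most countably many isolated points. Let $(x,v(x))$ be a point that is not isolated. Choose $y_n\ne x$ with $y_n\to x$ and $v(y_n)\to v(x)$. Dividing \eqref{two.eq} by $1-e^{i(y_n-x)}$ and passing to the limit, we get
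$$\langle v_1(x),v_1'\rangle-\langle v_2(x),v_2'\rangle=\beta'(x).$$
Together with \eqref{sum.eq}, this shows that every boundary vector $v'$ at $x$ satisfies
\begin{equation}\label{pm.eq}
\langle v_1',v_1(x)\rangle=\frac{a(x)+\beta'(x)}2\ \ {\rm and}\ \ \langle v_2',v_2(x)\rangle=\frac{a(x)-\beta'(x)}2.
\end{equation}
Both numbers are nonnegative, as we see by taking $v'=v(x)$.

By \eqref{Agler.eq} and \eqref{bv.eq},
$$(1-\|\z\|_\infty^2)\|V(\z)\|^2\le2|1-\overline{c(x)}\psi(\z)|\le2\|\z-\w(x)\|_\infty\|V(\z)\|\,\|v(x)\|.$$
So along any nontangential sequence, $V(\z)$ is bounded and $\psi(\z)\to c(x)$. All weak cluster points of $V(\z)$ along the sequence are then boundary vectors at $x$. Therefore $\langle V_j(\z),v_j(x)\rangle$ tends to the corresponding number in \eqref{pm.eq}. The expansion now follows from \eqref{bv.eq} with $v'=v(x)$.
\end{proof}

\subsection{Proofs of Theorems \ref{main.thm} and \ref{multi.thm} and Corollary \ref{rough.cor}}

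\begin{proof}[Proof of Theorems \ref{main.thm} and \ref{multi.thm}]
If $\|g_p\|_\OL\le\mu$ for all $p$, then \eqref{weighted.eq} holds for $f=\pm g_p$ with $m\equiv\mu$. Lemmas \ref{interpolation.lem} and \ref{flow.lem} give Theorem \ref{multi.thm}(i).

For any lift, Lemmas \ref{extension.lem} and \ref{boundary.lem}(a) give
$$\|c_t\|_\OL\le\E(t)-1,\ \ {\rm where}\ \ c_t(s)=w_p(\phi_t(\x+s\bs))/w_p(\x+s\bs).$$
For $d=1$ this is \eqref{lower.eq}. As $t\downarrow0$, the function $(c_t(s)-1)/(it)$ converges pointwise to $g_p(\x+s\bs)$. Lower semicontinuity of the seminorm gives Theorem \ref{multi.thm}(ii). For $d=1$ we have now shown (c)$\Rightarrow$(a) and (b)$\Rightarrow$(c) in Theorem \ref{main.thm}, and (a)$\Rightarrow$(b) is immediate.
\end{proof}

\begin{proof}[Proof of Corollary \ref{rough.cor}]
For $g(x)=|\sin x|$, the one-sided derivatives of $\phi_t$ at $0$ are $e^{t}$ and $e^{-t}$. Operator Lipschitz functions are differentiable everywhere (\cite{JW}; see \cite[Theorem 3.3.3]{AP}). So \eqref{lower.eq} gives $\E(t)=\infty$ for $t>0$.

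For the second example we use McIntosh's theorem that $|x|$ is not commutator Lipschitz on $\R$ \cite{McIntosh}. For each $n\ge1$ it gives finitely many real numbers $s_k$ and a matrix $X$ with
$$\|[(s_k-s_l)X_{kl}]\|=1\ \ {\rm and}\ \ \|[(|s_k|-|s_l|)X_{kl}]\|>n^2.$$
After a small common shift, no $s_k$ is zero. Put $\beta_\tau(x)=(\cosh\tau-1)x+|x|\sinh\tau$. Consider the quotient of the two commutator norms in \eqref{OL.def} for the function $e^{i\beta_\tau}$, the points $\delta s_k$ and this $X$. As $\delta\downarrow0$ it converges, uniformly for $0\le\tau\le1$, to
$$\|[(\beta_\tau(s_k)-\beta_\tau(s_l))X_{kl}]\|\ge n^2\tau-(\cosh1-1).$$
Choose $\delta=\delta_n$ so small that the quotient is at least $n^2\tau-1$ for all $\tau\in[0,1]$. We also require that the intervals $I_n=[e^{-1}\delta_n\min|s_k|,\ e\,\delta_n\max|s_k|]$ lie in $(0,1)$ and satisfy $2\sup I_{n+1}<\inf I_n$.

Take a smooth function $\epsilon$ on $(0,\pi]$ that equals $1/n$ on $I_n$, vanishes near $\pi$, and satisfies $\epsilon(x)\to0$ and $x\epsilon'(x)\to0$ as $x\downarrow0$. Then $g(x)=|x|\epsilon(|x|)$, $|x|\le\pi$, extends to a periodic $C^1$ function. If $0<t\le n$, the trajectory from $\delta_ns_k$ stays in $\pm I_n$ up to time $t$. Thus $\phi_t(x)-x=\beta_{t/n}(x)$ at these points, and \eqref{lower.eq} gives $\E(t)\ge nt$. Let $n\to\infty$. In both examples, $\F(t)=\infty$ by Proposition \ref{EF.prop}.
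\end{proof}

\subsection{Proof of Theorem \ref{long.thm}}

A probability measure $\nu$ is invariant if and only if $\int gu'\,d\nu=0$ for all real periodic $u\in C^1$. This means that $g\,d\nu$ is a multiple of $dx$. If $g$ has no zero, it forces $\nu=\nu_g$. If $g$ has a zero, then $1/|g|$ is not integrable, so the invariant measures are those carried by the zero set of $g$. On that set $\Lambda$ vanishes off the diagonal, and $\N(\nu)=\sum_x|g'(x)|\nu(\{x\})$. Thus the maximum in \eqref{variational.eq} has the stated value in both cases. Call it $\chi_0$.

\smallskip
{\em Upper bound.} We first show that $\N$ is concave and weak$^*$ continuous. If $g$ is a trigonometric polynomial, then $\Lambda(x,y)=\sum C_{kl}e^{ikx}e^{-ily}$ for a finite Hermitian matrix $C$. Let $G_\nu=[\int e^{i(l-k)x}d\nu]_{k,l}$, and write $\|\cdot\|_1$ for the trace norm. Then
$$\N(\nu)=\|G_\nu^{1/2}CG_\nu^{1/2}\|_1=\max\{\tr(CY):\ -G_\nu\preceq Y\preceq G_\nu\}.$$
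The first expression is continuous in $\nu$, and the second is concave. The divided difference of $e^{inx}$ is a sum of $|n|$ rank-one kernels of modulus one. So truncating the Fourier series of a general $g$ at $n_0$ changes $\N(\nu)$ by at most $\sum_{|n|>n_0}|n||g_n|$, and both properties pass to the limit.

The function $\N(\nu)-\int gu'\,d\nu$ is therefore continuous and concave on the compact convex set of probability measures. It is continuous and affine in $u\in C^1$. The minimax theorem \cite{Sion} gives
$$\inf_u\max_\nu\Big(\N(\nu)-\int gu'\,d\nu\Big)=\max_\nu\inf_u\Big(\N(\nu)-\int gu'\,d\nu\Big)=\chi_0.$$
Given $\epsilon>0$, we can thus choose $u$ so that $m=\chi_0+\epsilon+gu'$ satisfies $\N(\nu)\le\int m\,d\nu$ for {\em all} probability measures $\nu$. Point masses show that $m\ge0$.

We check \eqref{weighted.eq} for $f=\pm g$. Normalize $\sum r_a^2=1$, and put $\nu=\sum r_a^2\delta_{x_a}$ and $Y=X-U_1XU_1^*$. By \eqref{Lambda.def},
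$$|\langle[g(U),X]r,r\rangle|=\Big|\sum_{a,b}r_a\Lambda(x_a,x_b)r_bY_{ab}\Big|\le\|Y\|\,\N(\nu)\le\|[U_1,X]\|\sum_am(x_a)r_a^2.$$
Also $\int_0^tm(x(s))ds=(\chi_0+\epsilon)t+u(x(t))-u(x_0)$. Lemmas \ref{interpolation.lem} and \ref{flow.lem} now give a lift with $\E(t)\le e^{2\|u\|_\infty}e^{(\chi_0+\epsilon)t}$. Hence $\chi(g)\le\chi_0$.

\smallskip
{\em Lower bound.} Let $\h$ be any lift with $\E(t)\le Ce^{\mu t}$ for all $t\ge0$. Fix $\tau>0$ and put $\beta(x)=\phi_\tau(x)-x$. By Lemma \ref{extension.lem}, $\Phi_\tau=(z_1\psi_1,z_2\psi_2)$ extends to a self-map of $\D^2$. Its $n$-th iterate is the extension of $\Phi_{n\tau}$, since they agree near the origin. The functions $\psi_1,\psi_2$ satisfy \eqref{radial.eq} with $c_1=e^{i\beta}$, $c_2=e^{-i\beta}$ and bounded Borel functions $a_1,a_2\ge0$. Set
$$J=1+(a_1+a_2)/2.$$

Let $x$ lie outside the exceptional sets of Lemma \ref{boundary.lem}(b) for $\psi_1$ and $\psi_2$. Consider a curve in $\D^2$ of the form
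$$z_j(\rho)=w_j(x)\big(1-s_j(1-\rho)+o(1-\rho)\big)\ \ {\rm with}\ \ s_1,s_2>0.$$
It is nontangential. By that lemma, its image under $\Phi_\tau$ has the same form at $\phi_\tau(x)$, with
$$s_1'=s_1+\frac{a_1+\beta'}2s_1+\frac{a_1-\beta'}2s_2,\qquad s_2'=s_2+\frac{a_2-\beta'}2s_1+\frac{a_2+\beta'}2s_2.$$
These numbers are positive, and $s_1'+s_2'=J(x)(s_1+s_2)$. Start from the curve $\rho\w(x)$, where $s_1=s_2=1$, and iterate. By \eqref{criterion.eq}, both numbers obtained after $n$ steps are at most $\E(n\tau)$. Since $\phi_\tau$ is injective, we conclude that for all but countably many $x$,
\begin{equation}\label{cocycle.eq}
\prod_{k=0}^{n-1}\big(1+|\beta'(\phi_{k\tau}(x))|\big)\le\prod_{k=0}^{n-1}J(\phi_{k\tau}(x))\le Ce^{\mu n\tau}\ \ {\rm for\ all}\ n\ge1.
\end{equation}

Suppose that $g(x_*)=0$. The left side of \eqref{cocycle.eq} is continuous in $x$, so we may evaluate it at $x_*$. Letting $n\to\infty$ gives $1+|e^{\tau g'(x_*)}-1|\le e^{\mu\tau}$. Letting $\tau\downarrow0$ gives $|g'(x_*)|\le\mu$.

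Suppose instead that $g$ has no zero, and put $\nu=\nu_g$. Take logarithms in \eqref{cocycle.eq}, integrate with respect to $\nu$ and let $n\to\infty$. This gives $\int\log J\,d\nu\le\mu\tau$. Hence the set $B_\tau=\{J\le1+\sqrt\tau\}$ satisfies $\nu(B_\tau)\to1$ as $\tau\downarrow0$. Let $T_{j,\tau}$ be the integral operator on $L^2(\nu)$ with kernel
$$1_{B_\tau}(x)\,\frac{1-c_j(x)\overline{c_j(y)}}{\tau(1-e^{i(x-y)})}\,1_{B_\tau}(y),\quad j=1,2.$$
The diagonal $x=y$ is a null set. By \eqref{boundary.eq}, $\tau T_{j,\tau}$ is a difference of two positive operators whose traces add up to $\int_{B_\tau}a_j\,d\nu$. Since $J-1\le J\log J$,
$$\frac{\|T_{1,\tau}\|_1+\|T_{2,\tau}\|_1}2\le\frac1\tau\int_{B_\tau}(J-1)\,d\nu\le(1+\sqrt\tau)\mu.$$
As $\tau\downarrow0$, we have $\beta/\tau\to g$ in $C^1$. So the kernels of $T_{1,\tau}$ and $T_{2,\tau}$ converge in $L^2(\nu\otimes\nu)$ to $\Lambda$ and $-\Lambda$. The trace norm is lower semicontinuous under this convergence, which gives $\N(\nu)\le\mu$. In both cases $\chi_0\le\mu$, and the theorem follows. \qed

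\subsection{Proofs of Theorem \ref{network.thm} and Corollary \ref{Adler.cor}}

\begin{proof}[Proof of Theorem \ref{network.thm}]
Put $\Gamma_2(s)=\Gamma(2s)$. For necessity, apply Theorem \ref{multi.thm}(ii) with $\x={\bf 0}$, $\sigma_p=-1$ and $\sigma_q=1$ for $q\ne p$. On this line the $p$-th component of the field is $\omega_p+\Gamma_2(s)\sum_{q\ne p}\kappa_{pq}$.

For sufficiency, consider the unitary matrix
$$W=\begin{bmatrix}0&U_q\\U_p^*&0\end{bmatrix},\ \ {\rm for\ which}\ \ W^2=U_qU_p^*\oplus U_qU_p^*.$$
Apply \eqref{OL.def} to $\Gamma_2(W)=\Gamma(W^2)$ and $X\oplus X$. This gives
$$\|[\Gamma(U_qU_p^*),X]\|\le\|\Gamma_2\|_\OL\max\big(\|[U_p,X]\|,\|[U_q,X]\|\big).$$
So $\|\Gamma(\theta_q-\theta_p)\|_\OL\le\|\Gamma_2\|_\OL$, and Theorem \ref{multi.thm}(i) applies. For $\Gamma=\sin$ we have $\|\Gamma_2\|_\OL=2$, by \eqref{Wiener.eq} and $\Gamma_2'(0)=2$.

It remains to treat \eqref{Kuramotolift.eq}. Put $v_1=(1+b)/(1+ab)$ and $v_2=(1-a)/(1+ab)$. Clearing denominators verifies the identity
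$$-H(a,b)-\overline{H(a',b')}=(1-a\overline{a'})v_1(a,b)\overline{v_1(a',b')}+(1-b\overline{b'})v_2(a,b)\overline{v_2(a',b')}.$$
At $(e^{is},e^{-is})$ we have $H=i\sin s$ and $|v_1|^2+|v_2|^2=1$. As in \eqref{model.eq}, it follows that $H$ satisfies \eqref{Julia.eq} with $f=\sin$ and $m\equiv1$. Next, the Cauchy-Schwarz inequality applied to $1-\zeta\zeta'=(1-\zeta)+\zeta(1-\zeta')$ gives
$$\frac{|1-\zeta\zeta'|^2}{1-|\zeta\zeta'|^2}\le\frac{|1-\zeta|^2}{1-|\zeta|^2}+\frac{|1-\zeta'|^2}{1-|\zeta'|^2}\ \ {\rm for}\ \zeta,\zeta'\in\D.$$
The discs $\{\eta:|\eta+r|\le r\}$ increase with $r$, and their radii add under addition of sets. Hence each term $H$ in \eqref{Kuramotolift.eq} satisfies \eqref{Julia.eq} for the corresponding sine with $m\equiv2$. Each $h_j$ then satisfies it with $f=\tilde g_j$ and $m\equiv2K(d-1)/d$. Lemma \ref{flow.lem} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Adler.cor}]
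If $|\omega|\le1$, then $|g'|=2\sqrt{1-\omega^2}$ at every zero of $g$. Let $|\omega|>1$, and put $e_k(x)=e^{ikx}$. By \eqref{Lambda.def},
$$\Lambda(x,y)=\tfrac12\big(e_0(x)\overline{e_{-2}(y)}+e_{-2}(x)\overline{e_0(y)}\big)+\tfrac12\big(e_1(x)\overline{e_{-1}(y)}+e_{-1}(x)\overline{e_1(y)}\big).$$
Since $\nu_g$ is $\pi$-periodic, the two terms act on orthogonal subspaces of $L^2(\nu_g)$. For unit vectors $e,f$ with inner product $c$, the operator $(ef^*+fe^*)/2$ has trace norm $\sqrt{1-(\im c)^2}$. For both terms,
$$|\im c|=\Big|\int\sin2\theta\,d\nu_g\Big|=\Big|\int g\,d\nu_g-\omega\Big|=|\omega|-\sqrt{\omega^2-1},$$
because $\int_0^{2\pi}d\theta/|g(\theta)|=2\pi/\sqrt{\omega^2-1}$. Now apply Theorem \ref{long.thm}.
\end{proof}

\section{Conclusions and Discussions}

The relation $e^{ix}e^{-ix}=1$ leaves a free choice in the Carleman-Fourier linearization, and we have optimized over it. For scalar Lipschitz fields, the least exponent in the bound $\E(t)\le e^{\mu t}$ is the operator Lipschitz seminorm. Under the assumption $\sum|n||g_n|<\infty$, the infimum of the long-time exponents is a trace norm. For the Kuramoto model, an optimal lift is rational, and the order needed for a given accuracy and time is bounded independently of the number of oscillators.

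Our lower bounds concern lifts of the form \eqref{lifted.eq} and errors in all blocks. They do not exclude better behavior of the first block alone, or slower convergence for the fields in Corollary \ref{rough.cor}. For general fields with $d\ge2$, we do not know whether the sufficient condition in Theorem \ref{multi.thm} is necessary. Our converse rests on Agler's theorem, whose analogue fails in three or more variables.

\end{document}
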